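# Censored Semi-Functional Partial Linear Quantile Regression with an Unknown Link and Discrete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a conditional quantile $g(Z^\top\beta+m(\chi))$, where the increasing link $g$ and the operator $m$ of the curve $\chi$ are unknown and $Z$ takes finitely many integer values. Censoring is independent, and follow-up extends beyond the conditional quantiles. Although no covariate enters both continuously and linearly, the direction of $\beta$ can be identified. When $m(\chi)$ ranges over an interval, we determine, for almost every $\beta$, the critical length of that interval. Under a quantitative form of this condition and regularity assumptions, a convex program estimates $\beta$ at rate $n^{-1/2}+rr'$, where $r\le r'$ are the uniform errors of two pilot estimators. This rate is minimax when only the pilot errors are prescribed, and knowing the link does not improve it. For two dummy variables and a link with at least three derivatives, we also find the minimax rate for the link up to a logarithm. It depends on how well the ratio of the two coefficients is approximated by rationals. With sufficiently accurate pilots and a smooth index density, the ratio has an asymptotically normal estimator at every irrational value. At every rational value in $(0,1)$ there is a law at which no estimator is regular.

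**Keywords** Functional data analysis · Quantile regression · Unknown link · Random censorship · Identification · Minimax rates

**Mathematics Subject Classification** 62G20 · 62G05 · 62N02

## 1 Introduction

Semi-functional partial linear models combine interpretable coefficients for scalar covariates with a nonparametric adjustment for a curve or an image. They were introduced for means in [1], building on the methods in [11], and for quantiles in [10]. Ling, Yang, Yu, Ding and Jia [22] treated right censored responses by inverse censoring probability weighting. They applied the method to the time of conversion to Alzheimer's disease, with hippocampal shape as the functional covariate.

That analysis assumes additivity on the logarithmic time scale, and [22] closes by proposing a generalized version of the model. A known link adds nothing, because quantiles commute with increasing transformations. The substantive question is whether covariate effects can be compared when the scale of additivity is unknown. Four of the seven scalar covariates in [22] are binary, and discrete covariates are the difficult case.

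Existing estimators for unknown links rely on continuous variation. A single-index model with finitely many covariate values is in general not identified [4]. Horowitz and Härdle [16] estimate coefficients of discrete covariates at the root-$n$ rate, using a continuous covariate that enters linearly. The methods of [15, 17, 19] for additive models with an unknown link use at least two continuously varying components. Here there is only one such component, $m(\chi)$, and it is unknown.

The closest earlier results that we know belong to measurement theory. Levine [21] studied transformations that make several curves parallel. Fishburn [13] considered one finite factor and one continuous factor that can offset every change in the finite one, which forces an unbounded range. He showed that the finite effects are then unique up to an affine map, and that the continuous scale is also unique exactly when some ratio of effects is irrational. This leaves open what happens for a bounded range, and how accurately anything can be estimated.

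Let $T$ be the response and fix $\tau\in(0,1)$. We assume that its conditional $\tau$-quantile given $Z=z$ and $\chi$ is

$$q_z(\chi)=g\big(z^\top\beta+m(\chi)\big),\qquad z\in\mathcal Z. \tag{1.1}$$

The finite set $\mathcal Z\subset\mathbb Z^p$ contains $0$ and spans $\mathbb R^p$, with $p\ge2$ and $\beta\neq0$. The link $g$ is an increasing homeomorphism of $\mathbb R$, with inverse $\Lambda$. The covariate $\chi$ lies in a semi-metric space $(\mathcal F,d)$ and may include continuous scalar covariates. We observe $n$ independent copies of $(Y,\Delta,Z,\chi)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$.

We obtain three kinds of results.

1. **Identification.** Suppose that $m(\chi)$ ranges over an interval and that $\beta$ has rationally independent coordinates. A Euclid-type procedure gives the critical length of the interval for identifying the direction of $\beta$. For $\mathcal Z=\{0,1\}^2$ it is $\max(|\beta_1|,|\beta_2|)$.
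2. **Coefficients.** Under the assumptions of Sect. 3, the unknown link does not slow the estimation of $\beta$. The bound needs no arithmetic condition, and it holds even where the link is not identified.
3. **Link and limit law.** For two dummies and a three times differentiable link, arithmetic does matter. Rational approximation of $\beta_2/\beta_1$ determines the optimal rate for the link, and rational ratios obstruct regular estimation of the ratio.

Several ideas are borrowed. The subtraction procedure comes from the Fine–Wilf periodicity theorem [12] and its extension to several periods [6]. Integrating between shifted curves appears in [16], and iterating monotone maps to obtain identification appears in [8]. Diophantine rates occur in boxcar deconvolution [20]. Root-$n$ estimation of functionals of unidentified functions is studied in [3, 25]. Our first-order correction follows [7]. Optimality relative to given pilots is the criterion of [2]; see [18] for a recent variant in partial linear mean regression.

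Section 2 defines the estimators, and Sect. 3 states the assumptions and main results. Section 4 specializes them to Hölder operators. Section 5 concludes, and Sect. 6 contains the proofs.

## 2 Methodology

Model (1.1) implies

$$\Lambda(q_z(\chi))-\Lambda(q_0(\chi))=z^\top\beta. \tag{2.1}$$

This equation is free of $m$ and linear in $(\Lambda,\beta)$. Let $\mathcal J$ be a known compact interval containing all the conditional quantiles. Fix $B\ge2$ and an integer $s\ge2$, normalize $\beta_1=1$, and put

$$\mathcal L=\Big\{\Gamma\in W^{s,\infty}(\mathcal J):\ \Gamma'\ge 1/B,\ \max_{0\le j\le s}\|\Gamma^{(j)}\|_\infty\le B\Big\},\qquad \mathcal B=\{b:\ b_1=1,\ \|b\|\le B\}.$$

Write $G(y)=P(C>y)$. With $f$ the conditional density of $T$, write

$$\omega_z(\chi)=P(Z=z\mid\chi)\,f(q_z(\chi)\mid z,\chi).$$

First, take pilot estimates $\tilde q_z$ and $\tilde\omega_z$ from independent data. They need not respect (1.1). Let $\hat G$ be the Kaplan–Meier estimator of $G$, truncated below at $1/(2B)$.

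Second, correct (2.1) for the pilot error. Suppressing the argument $\chi$, define

$$U_z=\frac{I(Z=z)}{\tilde\omega_z}\Big\{\tau-\frac{\Delta I(Y\le\tilde q_z)}{\hat G(Y)}\Big\},$$

$$R_z(\Gamma,b)=\Gamma(\tilde q_z)+\Gamma'(\tilde q_z)U_z-\Gamma(\tilde q_0)-\Gamma'(\tilde q_0)U_0-z^\top b .$$

Third, choose $M\in\{0,\dots,n\}$ and let $(\hat\Lambda,\hat\beta)$ minimize over $\mathcal L\times\mathcal B$ the criterion

$$S(\Gamma,b)=\max_{0\le k\le M}\ \max_{z}\ \sup_{J}\ \frac1{\nu_k}\Big|P_n\big[R_z(\Gamma,b)\,e^{2\pi ik\Gamma(\tilde q_0)}I(\tilde q_0\in J)\big]\Big|. \tag{2.2}$$

Here $P_n$ is the sample mean, $J$ ranges over intervals, and $\nu_k=\{\log(e+k)\}^{1/2}$. A minimizer exists because $\mathcal L$ is compact in $C^1$. The operator is estimated by $\hat m=\hat\Lambda\circ\tilde q_0$.

For $M=0$ the program is convex, and this choice suffices for $\beta$. For the link we use $M=n$, which makes it nonconvex.

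## 3 Theoretical Results

### 3.1 Notations and Assumptions

For $v\in\mathbb Z^p$, call $\gamma(v)=v^\top\beta$ the *value* of $v$. List $\mathcal Z$ in order of increasing value, and let $\mathcal V_0$ be the set of differences of consecutive elements. The *subtraction procedure* started from $\ell_0=\ell$ does the following at stage $i=0,1,\dots$. Ties may be broken in any way.

1. Delete from $\mathcal V_i$ all vectors of value greater than $\ell_i$.
2. Stop with *failure* if the remaining vectors do not span $\mathbb R^p$. Stop with *success* if they include linearly independent $v_1,\dots,v_p$ with $\gamma(v_1)>0$ and $\gamma(v_1)+\gamma(v_j)\le\ell_i$ for all $j\ge2$.
3. Otherwise let $v_*$ be a remaining vector of least value. Form $\mathcal V_{i+1}$ by keeping $v_*$ and replacing every other remaining $v$ by $v-v_*$. Set $\ell_{i+1}=\ell_i-\gamma(v_*)$.

Let $\ell^*(\beta)$ be the infimum of the lengths $\ell$ from which the procedure succeeds.

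The estimation results use the following assumptions.

**(A1)** $C$ is independent of $(T,Z,\chi)$ and $G$ is continuous. For some $L$, $P(Y>L)\ge1/B$. Every $q_z(\chi)$ lies in $\mathcal J\subset(-\infty,L-1/B]$, and $|\mathcal J|\le B$.

**(A2)** $P(Z=z\mid\chi)\ge1/B$ for all $z\in\mathcal Z$. The conditional law of $T$ is continuous. Within distance $1/B$ of $\mathcal J$ it has a $B$-Lipschitz density with values in $[1/B,B]$.

**(A3)** $\Lambda|_{\mathcal J}\in\mathcal L$ and $\beta\in\mathcal B$.

**(A4)** $q_0(\chi)$ has a density $p_0\le B$. On a closed interval $J_0\subset\mathcal J$, $p_0\ge1/B$ and $p_0$ has total variation at most $B$.

**(A5)** From some $\ell\le|\Lambda(J_0)|$, the procedure succeeds within $B$ stages, with $\gamma(v_1)\ge1/B$.

**(A6)** The pilots are fixed functions, with $\tilde q_z\in\mathcal J$ and $\tilde\omega_z\in[B^{-2},B]$. They satisfy $\|\tilde q_z-q_z\|_\infty\le r$ and $\|\tilde\omega_z-\omega_z\|_\infty\le r'$, where $n^{-1/2}\le r\le r'\le B$ and

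$$\varepsilon_n:=n^{-1/2}+rr'\le1 .$$

The *two-dummy case* means that $\mathcal Z$ is $\{0,1\}^2$ or $\{0,e_1,e_2\}$, that $\beta=(1,\theta)$ with $0\le\theta\le1$, and that $|\Lambda(J_0)|\ge1$. Then (A5) holds at stage 0. With $\|x\|_{\mathbb Z}$ the distance from $x$ to the nearest integer, define

$$\Omega(\varepsilon,\theta)=\max_{k\ge1}\ \min\Big\{k^{-s},\ \frac{\varepsilon}{\|k\theta\|_{\mathbb Z}}\Big\},\qquad \varepsilon/0=\infty .$$

We write $\operatorname{osc}_Ju=\sup_Ju-\inf_Ju$. Constants implied by $\lesssim$ depend only on $B,s,\tau$ and $\mathcal Z$.

**Comments on the assumptions.** (A1) and (A2) correspond to the follow-up and density conditions of [22], together with overlap. (A4) supplies the continuous variation, and $J_0$ need not be known to compute (2.2). For large $B$, (A5) holds whenever $|\Lambda(J_0)|>\ell^*(\beta)$. In (A6), the choice $r'=B$ allows constant weights.

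### 3.2 Main Results

**Theorem 3.1** *Suppose that the law of the data determines the functions $q_z$, as it does under (A1) and (A2). Suppose that the support of $m(\chi)$ is a compact interval of length $\ell$.*

*(i) If $\ell>\ell^*(\beta)$, then $\beta$ is identified up to a positive factor.*

*(ii) If $\ell<\ell^*(\beta)$ and the coordinates of $\beta$ are linearly independent over $\mathbb Q$, then the same $q_z$ satisfy (1.1) with a slope that is not proportional to $\beta$. The new link can be taken as $g\circ H^{-1}$, with $H$ a $C^\infty$ diffeomorphism.*

*(iii) Always $\ell^*(\beta)\le\max_zz^\top\beta-\min_zz^\top\beta$. If $\mathcal Z=\{0,1\}^2$ and $\beta_2/\beta_1$ is irrational, then $\ell^*(\beta)=\max(|\beta_1|,|\beta_2|)$.*

**Theorem 3.2** *Under (A1)–(A6), for every choice of $M$,*

$$E\|\hat\beta-\beta\|\lesssim\varepsilon_n .$$

*Conversely, let $B$ be large enough. For all $n,r,r'$ as in (A6), there are a space of curves, intervals $J_0\subset\mathcal J$ and pilots such that every estimator has worst-case expected error $\gtrsim\varepsilon_n$ over the laws satisfying (A1)–(A6). This remains true if the link is known to be the identity.*

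**Theorem 3.3** *Assume (A1)–(A6) in the two-dummy case, with $s\ge3$ and $M=n$. Then*

$$E\operatorname{osc}_{J_0}(\hat\Lambda-\Lambda)\lesssim\Omega\big(\varepsilon_n\log^{3/2}(e/\varepsilon_n),\,\theta\big).$$

*The same bound plus $r$ holds for the oscillation of $\hat m-m$ on $\{\chi:q_0(\chi)\in J_0\}$. Conversely, for every $\theta\in[0,1]$ and in the sense of Theorem 3.2, every estimator of $\Lambda$ has worst-case risk $\gtrsim\Omega(\varepsilon_n,\theta)$, even if $\theta$ is known.*

For a limit law in the two-dummy case we correct $\hat\theta=\hat\beta_2$ once. Let $\psi$ be a smooth probability density with compact support in $(0,a)$, and let $\psi_t=\psi*I_{[0,t]}$. For $y\in J_0$ put $x(y)=\Lambda(y)-\Lambda(\min J_0)$ and

$$w_{e_1}(y)=-\psi_\theta(x(y))\frac{\Lambda'(y)}{p_0(y)},\qquad w_{e_2}(y)=\psi_1(x(y))\frac{\Lambda'(y)}{p_0(y)} .$$

Both functions are zero off $J_0$. Define $\hat w_z$ by substituting $\hat\Lambda$, $\hat\theta$ and a kernel density estimate based on the $\tilde q_0(\chi_i)$. The kernel is smooth and compactly supported, and the bandwidth is $n^{-1/20}$. Set

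$$\check\theta=\hat\theta+\sum_{z\in\{e_1,e_2\}}P_n\big[\hat w_z(\tilde q_0)R_z(\hat\Lambda,\hat\beta)\big].$$

**Theorem 3.4** *(i) Let the assumptions of Theorem 3.3 hold for a fixed law with $\theta$ irrational. Suppose that $J_0$ is known, $|\Lambda(J_0)|>1+a$, $p_0\in C^1(J_0)$, $r'\to0$ and $\sqrt n\,rr'\to0$. Then*

$$\sqrt n(\check\theta-\theta)\xrightarrow{d}N\big(0,E(\Psi_0+\Psi_1)^2\big),$$

*where $\Psi_0$ and $\Psi_1$ are given in (6.8) and (6.9).*

*(ii) Let $\theta\in(0,1)$ be rational and let $B$ be large enough. There is a two-dummy law satisfying (A1)–(A5) at which no estimator $\theta_n$ is regular. That is, $\sqrt n\{\theta_n-\theta(P_{t/\sqrt n})\}$ cannot have one limit law under $P_{t/\sqrt n}$ for all $t$ and all differentiable paths $P_t$ in the model through that law.*

**Comments on the main results.** Since $\Omega(c\varepsilon,\theta)\le c\,\Omega(\varepsilon,\theta)$ for $c\ge1$, the bounds in Theorem 3.3 match up to a logarithm. Dirichlet's approximation theorem gives

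$$\Omega(\varepsilon,\theta)\ge\varepsilon^{s/(s+1)}\qquad(0<\varepsilon\le1). \tag{3.1}$$

This is the exact order for badly approximable $\theta$, such as quadratic irrationals, and the exact exponent for almost every $\theta$. When $\varepsilon_n\asymp n^{-1/2}$, the typical rate for the link is therefore $n^{-s/(2s+2)}$, slower than the usual univariate rate $n^{-s/(2s+1)}$.

For every irrational $\theta$ we have $\Omega(\varepsilon,\theta)\to0$ as $\varepsilon\to0$, but for Liouville numbers there is no polynomial bound. For a rational $\theta$ with denominator $k$, $\Omega\ge k^{-s}$ and consistency is impossible. None of this affects the rate for $\beta$.

## 4 Hölder Operators

The pilots can be constructed under the usual conditions of functional regression. Let $0<\alpha\le1$, and suppose that for all $u,v$ in the support of $\chi$,

$$|m(u)-m(v)|\le B\,d(u,v)^\alpha,\qquad P\{d(\chi,u)<h\}\ge\phi(h)\quad(0<h\le1). \tag{4.1}$$

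In this section constants may also depend on $\alpha$, $\kappa$ and $d_0$.

**Corollary 4.1** *Assume (A1)–(A5) and (4.1), and build the pilots from half of the sample. The upper bound of Theorem 3.2 holds with $\varepsilon_n$ replaced by*

$$h^\alpha+\Big\{\frac{\log n}{n\phi(h)}\Big\}^{1/2}.$$

*So does that of Theorem 3.3, in the two-dummy case with $s\ge3$. Moreover:*

*(i) If $\log(1/\phi(h))\le Bh^{-\kappa}$, one may take $\varepsilon_n=(\log n)^{-\alpha/\kappa}$. For large $B$ there is a space of curves of this type on which both lower bounds hold, with this $\varepsilon_n$, over the class defined by (A1)–(A5) and (4.1).*

*(ii) If $\phi(h)\ge h^{d_0}/B$ with $d_0\le3\alpha/2$, and the $\omega_z$ obey the same Hölder bound as $m$, one may take $\varepsilon_n=n^{-1/2}$.*

In the infinite-dimensional setting (i), with $\theta$ a quadratic irrational, the ratio $\theta$ thus has rate $(\log n)^{-\alpha/\kappa}$. The link has the slower rate $(\log n)^{-\alpha s/(\kappa(s+1))}$, up to a power of $\log\log n$.

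## 5 Conclusion

Discrete covariate effects can be compared without choosing a time scale, provided that the functional component varies enough. Under our assumptions, the comparison has the same optimal rate as with a known scale. Recovering the scale itself is harder, and for two dummies its difficulty is described by $\Omega$.

We have not settled identification at $\ell=\ell^*(\beta)$ in general, or the exact threshold for rationally dependent coefficients. The rate for the link with more than two dummies, and the efficiency of $\check\theta$, also remain open. Finite-sample performance is not studied here.

## 6 Proofs

We use three standard facts.

* **Kaplan–Meier estimator.** Under (A1) and (A2), $\sqrt n\sup_{y\le L}|\hat G(y)-G(y)|$ has sub-Gaussian tails with constants depending only on $B$ [5]. For a fixed law, $\hat G(y)-G(y)=P_n\zeta_y+o_p(n^{-1/2})$ uniformly in $y\le L$, where the $\zeta_y$ are uniformly bounded and centered [23].
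* **Interpolation** [9]. On an interval of length $\asymp1$, if $\|u\|_\infty+\|u^{(k)}\|_\infty\lesssim1$, then $\|u^{(j)}\|_\infty\lesssim\|u\|_\infty^{1-j/k}$ for $j<k$.
* **Bounded variation.** Let $\|w\|_{BV}$ be the supremum norm plus the total variation. For every finite complex measure $\mu$,

$$\Big|\int w\,d\mu\Big|\lesssim\|w\|_{BV}\sup_J|\mu(J)|. \tag{6.1}$$

To see (6.1), decompose $w$ into monotone functions and integrate over their level sets.

The first lemma underlies both identification and estimation of $\beta$.

**Lemma 6.1** *Let $H$ be continuous, let $b\in\mathbb R^p$, and put $D_z(x)=H(x+z^\top\beta)-H(x)-z^\top b$. Suppose that $|\int_JD_z|\le\delta$ for all $z$ and all intervals $J\subset[0,\ell]$. If the procedure started from $\ell$ succeeds at stage $i$, then with $\lambda=v_1^\top b/\gamma(v_1)$,*

$$|v_j^\top(b-\lambda\beta)|\le2^{i+2}\delta/\gamma(v_1),\qquad j=1,\dots,p.$$

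**Proof** Put $E_v(x)=H(x+\gamma(v))-H(x)-v^\top b$. We claim that for $v\in\mathcal V_k$, every integral of $E_v$ over a subinterval of $[0,\ell_k-\gamma(v)]$ is at most $2^{k+1}\delta$ in absolute value.

For $k=0$ and $v=z'-z$, this follows from $E_v(x)=D_{z'}(x)-D_z(x+\gamma(v))$. The induction step follows from

$$E_{v-v_*}(x)=E_v(x)-E_{v_*}\big(x+\gamma(v-v_*)\big)$$

and $\ell_{k+1}-\gamma(v-v_*)=\ell_k-\gamma(v)$.

Now write $\gamma_j=\gamma(v_j)$. For $j\ge2$,

$$\int_0^{\gamma_1}E_{v_j}-\int_0^{\gamma_j}E_{v_1}=\gamma_jv_1^\top b-\gamma_1v_j^\top b, \tag{6.2}$$

because $H$ contributes $\int_0^{\gamma_1+\gamma_j}H-\int_0^{\gamma_1}H-\int_0^{\gamma_j}H$ to each integral. Since $\gamma_1+\gamma_j\le\ell_i$, the claim applies to both integrals. Divide by $\gamma_1$. □

For estimation we apply this to $H=\hat\Lambda\circ g$ and $b=\hat\beta$. Let $\mathcal I=\Lambda(J_0)$ and $\bar D=\max_z\sup_{\mathcal I}|D_z|$. By (A1) and (A4), $\mathcal I+z^\top\beta\subset\Lambda(\mathcal J)$. Hence the $D_z$ are defined on $\mathcal I$, and they have $s$ bounded derivatives. Below, $P$ integrates over a new observation with all estimates held fixed.

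**Lemma 6.2** *Under (A1)–(A6) there is a random variable $\xi\ge\varepsilon_n$ with $E\xi\lesssim\varepsilon_n$ and $S(\hat\Lambda,\hat\beta)\lesssim\xi$. For $0\le k\le M$, all $z$ and all intervals $J\subset\mathcal I$,*

$$\Big|\int_JD_z(x)e^{2\pi ikx}dx\Big|\lesssim\nu_k\xi\Big(1+k\sup_{J_0}|\hat\Lambda'-\Lambda'|\Big)+(1+k)r\bar D. \tag{6.3}$$

**Proof** A superscript $G$ means that $\hat G$ is replaced by $G$. By (A1), $\Delta I(Y\le y)/G(Y)$ has conditional mean $P(T\le y\mid Z,\chi)$ for $y\le L$. Taylor expansion gives

$$E(U_z^G\mid\chi)=\frac{\omega_z}{\tilde\omega_z}(q_z-\tilde q_z)+O(r^2)=q_z-\tilde q_z+O(rr').$$

Therefore, uniformly on $\mathcal L\times\mathcal B$,

$$E\{R_z^G(\Gamma,b)\mid\chi\}=\Gamma(q_z)-\Gamma(q_0)-z^\top b+O(rr'). \tag{6.4}$$

Let $\Phi_k=e^{2\pi ik\Lambda}$, with the true $\Lambda$, and define

$$\xi_k=\sup\big|(P_n-P)[R_z^G(\Gamma,b)\Phi_k(\tilde q_0)I(\tilde q_0\in J)]\big|.$$

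The supremum is over $z$, $J$, $\|b\|\le B$ and all $\Gamma$ with $\max_{j\le2}\|\Gamma^{(j)}\|_\infty\le B$.

Write $\Gamma$ and $\Gamma'$ as integrals of their derivatives. This bounds $\xi_k$ by a constant times the suprema of the empirical processes indexed by

$$W\,\Phi_k(\tilde q_0)\,I(\tilde q_z\ge y,\ \tilde q_0\in J),\qquad W\in\{1,U_z^G\}.$$

Each such class is a fixed bounded function times a VC class of indicators. Hence $E\xi_k\lesssim n^{-1/2}$ [26, Chapter 19]. The bounded differences inequality gives

$$P\{\xi_k>E\xi_k+t\nu_kn^{-1/2}\}\le(e+k)^{-ct^2}.$$

Summing over $k$ shows that

$$\xi=\varepsilon_n+\sup_{y\le L}|\hat G(y)-G(y)|+\max_{k\le n}\xi_k/\nu_k$$

has $E\xi\lesssim\varepsilon_n$. By (2.1) and (6.4), $S(\Lambda,\beta)\lesssim\xi$, so $S(\hat\Lambda,\hat\beta)\lesssim\xi$.

Let $w$ vanish off $J_0$, with $\|w\|_{BV}\lesssim1$. The function $w\Phi_k$ is $e^{2\pi ik\hat\Lambda}$ times a function of $BV$ norm $\lesssim1+k\sup_{J_0}|\hat\Lambda'-\Lambda'|$. Apply (6.1) to the empirical moments in (2.2), and then to the deviations in $\xi_k$. This bounds

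$$\big|P[R_z^G(\hat\Lambda,\hat\beta)\,(w\Phi_k)(\tilde q_0)]\big|$$

by a constant times the first term on the right of (6.3).

It remains to replace $\tilde q_0$ by $q_0$ in the instrument. Since $p_0\le B$, we have $E|w(\tilde q_0)-w(q_0)|\lesssim r$. This difference vanishes unless $q_0$ is within $r$ of $J_0$, and there $|D_z(m(\chi))|\lesssim\bar D+r$. Also $|\Phi_k(\tilde q_0)-\Phi_k(q_0)|\lesssim kr$, and $|w(q_0)D_z(m(\chi))|\lesssim\bar D$. With (6.4) we obtain

$$\big|P[R_z^G(\hat\Lambda,\hat\beta)(w\Phi_k)(\tilde q_0)]-P[D_z(m(\chi))(w\Phi_k)(q_0)]\big|\lesssim rr'+(1+k)r\bar D. \tag{6.5}$$

Taking $w=I_{g(J)}\Lambda'/p_0$ gives (6.3). □

**Proof of Theorem 3.1** Translate $m$ so that its support is $[0,\ell]$.

(i) Suppose that $(g_1,b,m_1)$ gives the same quantiles, and put $H=g_1^{-1}\circ g$. By continuity, $D_z=0$ on $[0,\ell]$. The procedure succeeds from some length at most $\ell$, so Lemma 6.1 gives $b=\lambda\beta$. Since $H$ is increasing, $\lambda>0$.

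(ii) Distinct integer vectors now have distinct values. We first show that the procedure runs forever for only countably many starting lengths.

In an infinite run there are finitely many deletions, because $|\mathcal V_i|$ never increases. Given $\beta$, the finite record of deletions determines every $\mathcal V_i$. Let $a_i$ and $A_i$ be the least and greatest remaining values at stage $i$. The $a_i$ are summable, so $a_i\to0$. Since stage $i$ does not stop, $A_i\le\ell_i<A_i+a_i$. Thus the starting length equals $\lim_i(\sum_{j<i}a_j+A_i)$, which is determined by the record. There are countably many records.

Choose $\ell_0\in(\ell,\ell^*(\beta))$ outside this countable set and outside $\{v^\top\beta:v\in\mathbb Z^p\}$. Started from $\ell_0$, the procedure fails at some stage. Choose $b\ne0$ orthogonal to the vectors remaining at that stage. If any remain, their values are positive, so $b$ is not parallel to $\beta$. If none remain, choose any $b$ not parallel to $\beta$.

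By backward induction we construct a $C^\infty$ function $u$ on $[0,\ell_i]$ such that

$$u(x+\gamma(v))=u(x)+v^\top b\qquad(v\in\mathcal V_i,\ 0\le x\le\ell_i-\gamma(v)). \tag{6.6}$$

The condition is empty for deleted vectors, so $u=0$ works at the failing stage.

Given $u$ on $[0,\ell_{i+1}]$, define $u(x)=u(x-\gamma(v_*))+v_*^\top b$ on $[\gamma(v_*),\ell_i]$. If $\gamma(v_*)<\ell_{i+1}$, the two definitions agree on their overlap, because $v_*\in\mathcal V_{i+1}$. If $\gamma(v_*)>\ell_{i+1}$, fill the gap smoothly. Equality is excluded by the choice of $\ell_0$. Now (6.6) holds for $v_*$. For any other remaining $v$,

$$u(x+\gamma(v))=u(x+\gamma(v-v_*))+v_*^\top b=u(x)+v^\top b,$$

which completes the induction.

Define $U(x+z^\top\beta)=u(x)+z^\top b$ for $x\in[0,\ell_0]$ and $z\in\mathcal Z$. By (6.6) at stage 0, the definitions agree on consecutive windows $z^\top\beta+[0,\ell_0]$. A point in two windows lies in all the windows between them, so $U$ is well defined. Consecutive windows are disjoint or overlap in an interval of positive length. Hence $U$ extends to a smooth, compactly supported function on $\mathbb R$.

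For small $t\ne0$, $H=\mathrm{id}+tU$ is an increasing diffeomorphism, and

$$H(x+z^\top\beta)=H(x)+z^\top(\beta+tb)\qquad(0\le x\le\ell).$$

Thus $(g\circ H^{-1},\ \beta+tb,\ H\circ m)$ gives the same quantiles.

(iii) The values of the consecutive differences sum to the range of $z^\top\beta$. From that length the procedure succeeds at stage 0, with $v_1$ of greatest value.

For $\mathcal Z=\{0,1\}^2$, the set $\mathcal V_0$ has two elements, whose values sum to $\max(|\beta_1|,|\beta_2|)$. A subtraction leaves $\ell_i$ minus the sum of the two values unchanged, and a deletion causes failure. So success occurs at stage 0 or never. □

**Proof of the upper bound in Theorem 3.2** Let $\delta=\max_z\sup_{J\subset\mathcal I}|\int_JD_z|$, which is bounded. Interpolation applied to a primitive of $D_z$ gives $\bar D\lesssim\delta^{s/(s+1)}\lesssim\delta^{1/2}$. By (6.3) with $k=0$, $\delta\lesssim\xi+r\delta^{1/2}$. Since $r^2\le\xi$,

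$$\delta\lesssim\xi,\qquad\bar D\lesssim\xi^{s/(s+1)}. \tag{6.7}$$

The vectors $v_j$ in (A5) form an invertible integer matrix with bounded entries, whose inverse is therefore bounded. Lemma 6.1, after a translation of $\mathcal I$, gives $\|\hat\beta-\lambda\beta\|\lesssim\xi$. The first coordinate gives $|1-\lambda|\lesssim\xi$. Hence $\|\hat\beta-\beta\|\lesssim\xi$. □

**Proof of the upper bound in Theorem 3.3** Translate so that $\mathcal I=[0,\ell]$, where $\ell\ge1$. Let $u=H-\mathrm{id}$ and $\eta=\operatorname{osc}_{[0,\ell+1]}u$. Then

$$D_{e_1}(x)=u(x+1)-u(x),\qquad D_{e_2}(x)=u(x+\theta)-u(x)+\theta-\hat\theta .$$

We show that $\eta\lesssim\Omega(\xi\log^{3/2}(e/\varepsilon_n),\theta)$. By (3.1) and boundedness of $\eta$, we may assume that $n$ is large, that $\xi\le1$, and that $\eta$ exceeds a large constant times $\xi^{s/(s+1)}$.

*Reduction to low frequencies.* Let $\bar u$ be the periodic extension of $u|_{[0,1)}$, and let $u_k=\int_0^1u(x)e^{2\pi ikx}dx$. On $[0,\ell+1]$ we have $|u-\bar u|\lesssim\bar D$.

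Take a smooth $\rho$ supported in $(0,2)$ with $\sum_j\rho(\cdot+j)=1$. The periodic function $\sum_j(\rho u)(\cdot+j)$ has $s$ bounded derivatives. On $[0,1)$ it differs from $\bar u$ by $\rho(x+1)D_{e_1}(x)$. By Jackson's theorem [9], $\bar u$ is therefore within $O(N^{-s}+\bar D)$ of a trigonometric polynomial of degree $N$. Applying the de la Vallée Poussin operator gives

$$\eta\lesssim N^{-s}+\bar D+\sum_{k=1}^{2N}|u_k|.$$

Choose $N=\lceil c_1\eta^{-1/s}\rceil$ with $c_1$ large. By (6.7) the first two terms can be absorbed, so

$$\eta\lesssim\sum_{k\le2N}|u_k|,\qquad\eta\lesssim N^{-s},\qquad N\lesssim\xi^{-1/(s+1)}.$$

In particular $2N\le n$.

*Bounds on the coefficients.* Let $1\le k\le2N$. Interpolation gives $\|u'\|_\infty\lesssim\eta^{1-1/s}$, so $k\sup_{J_0}|\hat\Lambda'-\Lambda'|\lesssim\eta^{1-2/s}\lesssim1$. Since $r\le\xi^{1/2}$ and $s\ge3$,

$$kr\bar D\lesssim\xi^{1/2+(s-1)/(s+1)}\le\xi .$$

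Thus the right side of (6.3) is $O(\nu_k\xi)$. A change of variables gives

$$(e^{-2\pi ik\theta}-1)u_k=\int_0^1D_{e_2}(x)e^{2\pi ikx}dx-e^{-2\pi ik\theta}\int_0^\theta D_{e_1}(x)e^{2\pi ikx}dx .$$

Hence $|u_k|\lesssim\nu_k\xi/\|k\theta\|_{\mathbb Z}$.

*Summation.* Let $k_*$ minimize $\|k\theta\|_{\mathbb Z}$ over $1\le k\le2N$. The points $k\theta$, $0\le k\le2N$, are separated on the circle by at least $\|k_*\theta\|_{\mathbb Z}$. It follows that

$$\sum_{k\le2N}\frac1{\|k\theta\|_{\mathbb Z}}\lesssim\frac{\log(eN)}{\|k_*\theta\|_{\mathbb Z}} .$$

Since also $\eta\lesssim N^{-s}\lesssim k_*^{-s}$,

$$\eta\lesssim\min\Big\{k_*^{-s},\ \frac{\xi\log^{3/2}(e/\varepsilon_n)}{\|k_*\theta\|_{\mathbb Z}}\Big\}.$$

Take expectations, using $\Omega(c\varepsilon,\theta)\le c\,\Omega(\varepsilon,\theta)$ with $c=\xi/\varepsilon_n$. The statement for the operator follows from $\hat m-m=(\hat\Lambda-\Lambda)(q_0)+O(r)$. □

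**Proof of the lower bounds in Theorems 3.2 and 3.3** We use a mixture over random signs, as in [2, 24].

*The base law.* Take $\beta^0=e_1$ for Theorem 3.2 and $\beta^0=(1,\theta)$ for Theorem 3.3. Let $J_0=[0,l]$, where $l$ is the range of $z^\top\beta^0$ plus one. Let $X$ be uniform on $[-2,l+2]$, and let $V_1,V_2,\dots$ be independent fair bits, independent of $X$. For a fixed $\kappa>0$ put

$$\chi=X\varphi_0+\sum_{j\ge1}j^{-1/\kappa}V_j\varphi_j .$$

The $\varphi_j\in C[0,1]$ have disjoint supports and supremum norm one, and $d$ is the supremum distance.

Take $\mathcal J=[-A,A]$ with $A$ large, and let $c_A=\min(\tau,1-\tau)/(4A+4)$. For $y\in\mathcal J$ define the density

$$f_y(t)=\begin{cases}\tau-c_A(A+1+y),&-A-2\le t<-A-1,\\ c_A,&|t|\le A+1,\\ 1-\tau-c_A(A+1-y),&A+1<t\le A+2.\end{cases}$$

It has $\tau$-quantile $y$, is affine in $y$, and is bounded below on its support. The chi-square divergence between $f_y$ and $f_{y'}$ is therefore $O((y-y')^2)$.

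Take $L=A+1$ and $C$ uniform on $[A+2,A+3]$. Under the base law, $Z$ is uniform on $\mathcal Z$ and independent of $\chi$, and $T$ has density $f_{X+Z^\top\beta^0}$. The pilots are $\tilde q_z=X+z^\top\beta^0$ and $\tilde\omega_z=c_A/|\mathcal Z|$.

*The alternative.* Let $c_0$ be small. For Theorem 3.2, take $\Lambda_1=\mathrm{id}$ and $\beta^1=\beta^0+c_0\varepsilon_ne_2$. For Theorem 3.3, take $\beta^1=\beta^0$ and

$$\Lambda_1(y)=y+c_0\,\Omega(\varepsilon_n,\theta)\sin(2\pi ky),$$

where $k$ attains the maximum defining $\Omega$. Let $P^1$ be the base law with its quantiles changed to

$$\Lambda_1^{-1}\big(\Lambda_1(X)+z^\top\beta^1\big)=:\tilde q_z+\varrho_z(X).$$

In both cases $|\varrho_z|\lesssim c_0\varepsilon_n$. In the second case this uses $\|kz^\top\beta^0\|_{\mathbb Z}\le\|k\theta\|_{\mathbb Z}$. Also $\Lambda_1\in\mathcal L$ and $|\varrho_z'|+|\varrho_z''|\lesssim c_0$. Since $\varepsilon_n\le(1+B)r$, the law $P^1$ satisfies (A1)–(A6) for small $c_0$. Here (A5) holds as in the proof of Theorem 3.1(iii).

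*The mixture.* Let $\bar\varrho$ be the average of the $\varrho_z$, and put

$$\lambda=rr'/\varepsilon_n,\qquad a_z=2\lambda(\varrho_z-\bar\varrho)/r .$$

Then $\sum_za_z=0$ and $|a_z|\lesssim c_0r'$. Attach a sign to each value of $(V_1,\dots,V_N)$, and call the resulting function $\sigma(\chi)$. Let $P_\sigma$ have the identity link, slope $\beta^0$, response density $f_{q_z}$, and

$$m=X+\lambda\bar\varrho(X)+\sigma r/2,\qquad P_\sigma(Z=z\mid\chi)=(1+\sigma a_z)/|\mathcal Z| .$$

The map $x\mapsto x+\lambda\bar\varrho(x)$ is close to the identity in $C^2$, and $\sigma(\chi)$ is independent of $X$. So the density of $m(\chi)$ is a mixture of two densities satisfying (A4). The other assumptions follow from the bounds above.

Now draw the signs independently and uniformly. Because $f_y$ is affine in $y$, the averaged law $\bar P$ of one observation has $Z$ uniform and response density $f_{\tilde q_z+\lambda\varrho_z}$. Observations with distinct values of $(V_1,\dots,V_N)$ receive independent signs. Hence

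$$\mathrm{TV}\big(E_\sigma P_\sigma^{\otimes n},\bar P^{\otimes n}\big)\le n^22^{-N}.$$

The quantiles under $\bar P$ and $P^1$ differ by $(1-\lambda)|\varrho_z|\lesssim c_0n^{-1/2}$, so their $n$-fold products are within $O(c_0)$ in total variation. With $N=\lceil2\log_2n\rceil+2$ and $c_0$ small, the mixture is within $1/2$ of $(P^1)^{\otimes n}$.

Every $P_\sigma$ has slope $\beta^0$ and the identity link. In the first case, the slope under $P^1$ differs by $c_0\varepsilon_n$. In the second, $\operatorname{osc}_{J_0}(\Lambda_1-\mathrm{id})=2c_0\Omega(\varepsilon_n,\theta)$. Le Cam's two-point inequality gives both lower bounds. □

**Proof of Theorem 3.4** (i) Here $\xi=O_p(n^{-1/2})$. Since $\theta$ is irrational, the proof of Theorem 3.3 gives $\eta=o_p(1)$. By interpolation, $\hat\Lambda-\Lambda$, minus a constant, tends to zero in $C^2$ on $g([0,\ell+1])$.

The density estimate is consistent in $C^1$ on compact subsets of the interior of $J_0$. Indeed, the pilot contributes an error $O(rn^{3/20})$, with $r=o(n^{-1/4})$, and sampling contributes $O_p(n^{-1/2+1/10})$. Thus $\|\hat w_z-w_z\|_{BV}=o_p(1)$. By (6.1) and $S(\hat\Lambda,\hat\beta)\lesssim\xi$, replacing $\hat w_z$ by $w_z$ changes $\check\theta$ by $o_p(n^{-1/2})$.

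Decompose each remaining term as

$$P_n[w_zR_z]=P[w_zR_z^G]+(P_n-P)[w_zR_z^G]+P_n[w_z(R_z-R_z^G)].$$

For the first terms, average translates of (6.2) with weight $\psi$ to obtain

$$\int\psi_1D_{e_2}-\int\psi_\theta D_{e_1}=\theta-\hat\theta .$$

By (6.5) and (6.7), the first terms sum to $\theta-\hat\theta+o_p(n^{-1/2})$.

For the second terms, $R_z^G$ is linear in $(\Gamma,b)$ and is unchanged by adding a constant to $\Gamma$. When $w_z(\tilde q_0)\ne0$ and $n$ is large, it evaluates $\Gamma$ only on $g([0,\ell+1])$. Extend $\hat\Lambda-\Lambda$ linearly beyond that interval and rescale the bound defining $\xi_0$. This shows that $(\hat\Lambda,\hat\beta)$ may be replaced by $(\Lambda,\beta)$ at a cost of $o_p(n^{-1/2})$. The resulting summand converges in $L^2$ to

$$\Psi_0=W\Big\{\tau-\frac{\Delta I(Y\le q_Z)}{G(Y)}\Big\},\qquad W=\frac{w_Z(q_0)\Lambda'(q_Z)}{\omega_Z}, \tag{6.8}$$

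where $w_0=-w_{e_1}-w_{e_2}$ and $w_{(1,1)}=0$. Since $\Psi_0$ is centered, the second terms sum to $P_n\Psi_0+o_p(n^{-1/2})$.

The third terms sum to

$$P_n\big[W\Delta I(Y\le q_Z)\{\hat G(Y)-G(Y)\}/G(Y)^2\big]+o_p(n^{-1/2}).$$

Inserting the linear expansion of $\hat G$ gives a V-statistic with a bounded kernel. By Hoeffding's decomposition it equals $P_n\Psi_1+o_p(n^{-1/2})$, where, for an observation $o$,

$$\Psi_1(o)=E\big[W\Delta I(Y\le q_Z)\,\zeta_Y(o)/G(Y)^2\big]. \tag{6.9}$$

The central limit theorem completes the proof of (i).

(ii) Let $k$ be the denominator of $\theta$, and start from the base law above with $\beta^0=(1,\theta)$. For small $|c|$ define

$$\Lambda_c(y)=\int_0^y\frac{\sqrt{1-c^2}}{1+c\cos(2\pi kx)}\,dx .$$

Then $\Lambda_c\in\mathcal L$ and $\Lambda_c(y+1/k)=\Lambda_c(y)+1/k$. Let $P_{c,t}$ have inverse link $\Lambda_c$, operator $\Lambda_c(X)$, slope $(1,\theta+t)$ and response density $f_{q_z}$. With $y=X+z^\top\beta^0$, its quantiles are

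$$\Lambda_c^{-1}\big(\Lambda_c(y)+z_2t\big)=y+z_2t\,\frac{1+c\cos(2\pi ky)}{\sqrt{1-c^2}}+O(t^2).$$

Every path $t\mapsto P_{c,t}$ passes through the base law and is differentiable in quadratic mean. Its score has the form $(\dot l_1+c\,\dot l_2)/\sqrt{1-c^2}$, where $\dot l_1$ and $\dot l_2$ do not depend on $c$.

Suppose that $\theta_n$ is regular. We argue as in [14]. Along a subsequence, $\sqrt n(\theta_n-\theta)$ and the normalized sums of $\dot l_1,\dot l_2$ converge jointly under the base law, to $(\Theta,N_1,N_2)$ say. Put $N^c=(N_1+cN_2)/\sqrt{1-c^2}$. Regularity and Le Cam's third lemma [26] give

$$E\,e^{iu\Theta}\exp\{tN^c-t^2\operatorname{Var}(N^c)/2\}=e^{iut}E\,e^{iu\Theta}.$$

Differentiating at $t=0$ yields

$$E\,e^{iu\Theta}(N_1+cN_2)=iu\sqrt{1-c^2}\,E\,e^{iu\Theta}.$$

The left side is affine in $c$. For small $u\ne0$ the right side is not, which is a contradiction. □

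**Proof of Corollary 4.1** Take a maximal $2h$-separated subset of the support and form its Voronoi cells. Each cell has probability at least $\phi(h)$ and radius at most $2h$, so there are at most $1/\phi(h)$ cells. On a cell, let $\tilde q_z$ be the least $y\in\mathcal J$ at which

$$\sum_{i:\ \chi_i\in\text{cell},\ Z_i=z}\Big\{\frac{\Delta_iI(Y_i\le y)}{\hat G(Y_i)}-\tau\Big\}\ge0,$$

or $\max\mathcal J$ if there is no such $y$. Only pilot data are used here, including for $\hat G$.

Let $r$ be a large constant times $h^\alpha+\{\log n/(n\phi(h))\}^{1/2}$. We may assume that $r$ is small, since otherwise the bounds are trivial. With probability $1-O(1/n)$, every such sum has $\gtrsim n\phi(h)$ terms.

The function $q_z$ varies by $O(h^\alpha)$ on a cell. Evaluate the sum at distance $r/2$ on either side of the value of $q_z$ at the center. By (A2), Hoeffding's inequality and the Kaplan–Meier tail bound, it is negative on the left and positive on the right. This holds for all cells and all $z$ with probability $1-O(1/n)$. On that event (A6) holds with constant weights and $r'=B$. The losses are bounded, so the exceptional event is negligible.

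(i) Take $h=(2B/\log n)^{1/\kappa}$. For the lower bounds, use the space constructed above, on which $\phi(h)\gtrsim h\,2^{-h^{-\kappa}}$. Take $r=N^{-\alpha/\kappa}$ and $r'=1$. Curves with different values of $(V_1,\dots,V_N)$ are at distance at least $N^{-1/\kappa}$, so $\sigma r/2$ is $\alpha$-Hölder with constant one. The other terms in the operators are Lipschitz functions of $X$. All the laws used therefore satisfy (4.1), and $\varepsilon_n\asymp(\log n)^{-\alpha/\kappa}$.

(ii) Optimizing $h$ gives $r\asymp(\log n/n)^{\alpha/(2\alpha+d_0)}$. Put $t=(\log n/n)^{\alpha/(3\alpha+d_0)}$. On a separate part of the pilot sample, form cells with $h=t^{1/\alpha}$. Estimate $\omega_z$ by the cell average of

$$\frac{I(Z=z)\,\Delta\, I(\tilde q_z<Y\le\tilde q_z+t)}{t\,\hat G(Y)},$$

clipped to $[B^{-2},B]$. The bias is $O(t+r)$. By Bernstein's inequality and the Kaplan–Meier tail bound, the random error is $O(\{\log n/(nh^{d_0}t)\}^{1/2})=O(t)$ on all cells, with probability $1-O(1/n)$. So $r'\asymp t$.

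For $d_0\le3\alpha/2$, the exponents of $r$ and $r'$ sum to at least $2/7+2/9>1/2$. Hence $rr'=o(n^{-1/2})$. □
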